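# Optimal size of artificial samples in imperfect simulation models with bounded residuals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $n$ experiments with a technical system are available, together with a known input distribution and a known but imperfect simulation model. We ask for the largest number $N^*$ of artificial outcomes whose joint law can be brought within a fixed total variation distance of that of independent real outcomes. We assume that the model output has a regular density on $\mathbb R^k$, that the residual is bounded by $\sigma$, and that its conditional density given the model output is Hölder smooth of order $r$ in that output. Under these assumptions we determine $N^*$ up to constants for all $n$, $\sigma\le1$, $r$ and $k$. For real-valued outcomes it is of order $n+\sigma^{-2r}$ if $r\le1$, and of order $n+\sigma^{-2}n^{1-1/r}$ if $r>1$. Two further regimes appear when $k>2r>2$. For $r>1$, every method which estimates a distribution and then samples independently from it falls short of $N^*$ by a power of $n$.

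*AMS classification:* Primary 62G05, 62B15; secondary 62P30.

*Key words and phrases:* Artificial data, imperfect models, Le Cam deficiency, quantile estimation, sample amplification, uncertainty quantification.

## 1 Introduction

Engineers simulate a technical system because they cannot afford to test it often. As no simulation model is exact, some tests remain necessary. This raises a basic question: how many experiments can the model replace?

Let $X$ be the $\mathbb R^d$-valued input of the system and $Y$ its $\mathbb R^k$-valued outcome. The distribution of $X$ and a simulation model $\bar m:\mathbb R^d\to\mathbb R^k$ are known. We write

$$Y=Z+\epsilon,\qquad Z=\bar m(X).$$

The residual $\epsilon$ is part of the real variability of the system, and its distribution may depend on $X$. We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$.

Kohler and Krzyżak (2017) estimate the conditional density of $\epsilon$ in this model, use it to generate artificial outcomes, and treat these as a sample of $Y$. In their study of a suspension strut, 20 drop tests are turned into 100,000 artificial ones, from which a quantile is read off. Their thesis is that the model and the experiments together achieve more than either does alone.

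We study how large such an artificial sample can be if it is to stand in for a real one in *every* subsequent analysis. A *generator* is a randomized map from the data to $(\hat Y_1,\dots,\hat Y_N)$. Given $\eta\in(0,1)$ and a class $\mathcal P$ of distributions of $(X,Y)$, we call it *valid* if

$$\sup_{\mathcal P}\ \mathrm{TV}\big(\mathbf P_{(\hat Y_1,\dots,\hat Y_N)},\,\mathbf P_Y^{\otimes N}\big)\le\eta. \tag{1}$$

Let $N^*$ be the largest $N$ for which a valid generator exists. Under (1), any estimate, test, confidence band or tolerance limit designed for $N$ real outcomes may be applied to the artificial ones, and its error probability changes by at most $\eta$.

Earlier work on imperfect models treats one target at a time. For density estimation see Kohler and Krzyżak (2021) and the review by Kersting and Kohler (2020). For quantiles, Cannamela, Garnier and Iooss (2008) use the model as a control variate. The same idea underlies prediction-powered inference (Angelopoulos et al. (2023); see Takeishi, Ding and He (2026) for a smoothed version). Effective sizes of simulated samples have been defined through the coverage of confidence intervals (Huang, Wu and Wang (2025)) and through the accuracy of a generative model (Diefenbacher, Palacios Schweitzer and Kasieczka (2026)).

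Criterion (1) is a bound on the deficiency of Le Cam (1964). Without a simulation model it is the sample amplification problem of Axelrod et al. (2020, 2024). For the Gaussian, discrete and product families treated there, the sample grows by at most a constant factor. These authors also discovered that amplification can be easier than learning. To our knowledge, the order of $N^*$ in an imperfect simulation model has not been determined before.

We assume that $Z$ has a regular density, that $|\epsilon|\le\sigma$, and that the conditional density of $\epsilon$ given $Z=z$ is $r$-smooth in $z$. Theorem 1 gives the order of $N^*$ in all dimensions, without logarithmic gaps. For $k=1$ it reads

$$N^*\asymp n+\sigma^{-2r}\quad(r\le1),\qquad\qquad N^*\asymp n+\sigma^{-2}\,n^{1-1/r}\quad(r>1).$$

So for $r\le1$ the better of the two sources of information is already optimal in the sense of (1). For $r>1$ the experiments multiply the value of the model by $n^{1-1/r}$. Theorem 2 shows that for $r>1$ the optimal order cannot be reached by independent sampling from any estimated distribution.

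Our main tool converts random signs with a small unknown mean into a Poisson count whose mean depends linearly on it (Lemma 1). It builds on the representation of probabilities by polynomials with nonnegative Bernstein coefficients, which is used for Bernoulli factories (Keane and O'Brien (1994), Nacu and Peres (2005)). It plays the role that rejection kernels play in Brennan, Bresler and Huleihel (2018) and Lou, Bresler and Pananjady (2024). Our impossibility proofs compare how well many hidden signs can be guessed in two experiments. Related arguments appear in Ray and Schmidt-Hieber (2018) and Axelrod et al. (2024).

We use the following notation. The maximum norm is $|\cdot|$ and the Euclidean norm is $\|\cdot\|$. A function is $(r,B)$-smooth if its partial derivatives of order $\lceil r\rceil-1$ are Hölder continuous with exponent $r-\lceil r\rceil+1$ and constant $B$. The Poisson distribution is $\mathrm{Poi}(\lambda)$, and $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. We recall that $\mathrm{TV}(P^{\otimes N},Q^{\otimes N})\le\sqrt N\,H(P,Q)$. For a cube $Q$ of side $s_Q$, the closed concentric cube of side $3s_Q$ is $3Q$. We set

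$$b(t)=t/\sqrt{1+t},$$

so that $b$ increases, $b(t)/t$ decreases, and $b(t)$ is of order $\min\{t,\sqrt t\}$. Positive constants $c,C$, and those implicit in $\asymp$, may change from line to line. They depend only on $k,r,B,\eta$ and the objects in (A1) below.

Section 2 defines the generator, and Section 3 states the main results. Section 4 applies them to quantiles. The proofs are in Section 5.

## 2 Definition of the artificial sample

Fix $r>0$ and $B>1$. Our assumption on the simulation model is the following.

**(A1)** $Z$ has a bounded density $f$, and there is a 1-Lipschitz function $\omega:\mathbb R^k\to[0,1]$ with $\Omega:=\{\omega>0\}=\{f>0\}$. On $\Omega$, the partial derivatives of $f$ of each order $j\le\lceil r\rceil$ are continuous and bounded in absolute value by a constant times $\omega^{-j}f$. Moreover, $\int_\Omega f^t\omega^{-p}<\infty$ for all $t,p>0$.

Nondegenerate normal densities satisfy (A1) with $\omega(z)=1/(1+|z|)$. The lognormal density, which occurs in the simulations of Kohler and Krzyżak (2017), satisfies it with $\omega(z)=\min\{1,z_+\}^2/2$.

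For $0<\sigma\le1$, let $\mathcal P(\sigma)$ consist of all distributions of $(X,Y)$ with the given law of $X$ which satisfy the next condition.

**(A2)** The conditional law of $\epsilon$ given $Z=z$ has a version $g(u,z)\,\nu(du)$, $z\in\mathbb R^k$. Here $\nu$ is a probability measure on $[-\sigma,\sigma]^k$ and $g\geq 0$ is measurable. For each $u$, the function $g(u,\cdot)$ is $(r,B)$-smooth, and it and its partial derivatives of order less than $r$ are bounded by $B$ in absolute value.

Both $\nu$ and $g$ are unknown. The classes $\mathcal P(\sigma)$ increase with $\sigma$. We write $N^*(n,\sigma)$ for the corresponding value of $N^*$.

There are two trivial generators: return $Y_1,\dots,Y_n$, or return independent copies of $Z$. We now define a third one for $r>1$. Set

$$h=h_*:=\min\Big\{n^{-\frac{2}{2r+\max\{k,2r\}}},\ (n\sigma)^{-\frac1{2r-1}}\Big\},\qquad \gamma=\frac1{\max\{k,2r-1\}},\qquad \beta=\frac1{4r-3}. \tag{2}$$

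It will be needed only when $h$ and $\sigma/h$ are below small constants.

**Cubes.** The local bandwidth is $\ell(y)=h\,(\sup f/f(y))^\gamma$, with $\ell=\infty$ outside $\Omega$. Put

$$G=\{y\in\Omega:\ \ell(y)\le h^\beta\omega(y)\}.$$

Consider the grid cubes $2^ih\,(z+[0,1)^k)$, where $i\ge0$ and $z\in\mathbb Z^k$. For $y\in G$, let $Q(y)$ be the largest grid cube $Q\ni y$ with $s_Q\le\inf_Q\ell$. Two such cubes are equal or disjoint. They form a family $\mathcal Q$, which is finite by Lemma 3.

**Local coefficients.** Let $\varphi_1,\dots,\varphi_L$ be the monomials of degree less than $r$, restricted to $[0,1)^k$ and normalized to be probability densities. Choose Lipschitz functions $w_1,\dots,w_L$ which vanish outside this cube and satisfy $\int w_l\varphi_{l'}=I_{\{l=l'\}}$. Suitable polynomial multiples of $\prod_it_i(1-t_i)$ will do. Let $c_w$ be a common Lipschitz constant.

For $Q=y_Q+s_Q[0,1)^k$ define

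$$\varphi_{Q,l}(y)=s_Q^{-k}\varphi_l\Big(\frac{y-y_Q}{s_Q}\Big),\quad w_{Q,l}(y)=w_l\Big(\frac{y-y_Q}{s_Q}\Big),\quad p_Q=\mathbf P\{Z\in3Q\},\quad \rho_Q=\frac{c_w\sigma}{s_Q}.$$

We aim to sample from the normalization of

$$\tilde f=f+\sum_{Q,l}\theta_{Q,l}\,\varphi_{Q,l},\qquad \theta_{Q,l}=\mathbf E\{w_{Q,l}(Y)-w_{Q,l}(Z)\}. \tag{3}$$

Plugging in estimates of the $\theta_{Q,l}$ would add an estimation error to the sampling noise. Instead, we make the noise of the experiments serve as part of the sampling noise.

By Lemma 3 there are constants $L_0$ and $c_0$ with two properties. Every $z$ lies in $3Q$ for at most $L_0$ pairs $(Q,l)$, and $c_0p_Q\sum_l\varphi_{Q,l}\le f$ on each $Q$. The generator has three steps.

1. Draw $T\sim\mathrm{Poi}(n/2)$ and use the first $T$ experiments. Assign experiment $i$ to at most one pair $(Q,l)$, where each pair with $Z_i=\bar m(X_i)\in3Q$ has probability $1/L_0$. Replace an assigned experiment by a random sign with conditional mean $(w_{Q,l}(Y_i)-w_{Q,l}(Z_i))/\rho_Q$.

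2. Convert the signs of each pair $(Q,l)$ into an integer $M_{Q,l}\geq 0$ by the kernel of Lemma 1. Use $J=\lceil(\max\{k,2r\}+1)/\beta\rceil$ and
$$\lambda_Q=\frac{np_Q}{2L_0},\qquad \Lambda_Q=2Nc_0p_Q,\qquad a_Q=\frac{\rho_Q}{c_0}. \tag{4}$$

3. Draw $M_{Q,l}$ independent points from each $\varphi_{Q,l}$. Add an independent Poisson process with the known intensity $2N(f-\sum_{Q,l}c_0p_Q\varphi_{Q,l})$. Return $N$ of all these points, drawn at random without replacement.

If $T>n$, or if fewer than $N$ points are available, the output is arbitrary.

## 3 Main results

**Theorem 1.** *Let $d,k\in\mathbb N$, $r>0$, $B>1$ and $\eta\in(0,1)$, and assume (A1). For the classes $\mathcal P(\sigma)$ defined by (A2) we have, uniformly in $n\in\mathbb N$ and $\sigma\in(0,1]$,*

$$N^*(n,\sigma)\asymp\begin{cases} n+\sigma^{-2r}, & r\le1,\\[2pt] n+\sigma^{-2}\,n^{1-1/r}, & r>1,\ k\le2r,\\[2pt] n+\sigma^{-2}\,n^{\frac{4r-4}{2r+k}}+\sigma^{-2}\,(n\sigma)^{\frac{2r-2}{2r-1}}, & r>1,\ k>2r.\end{cases}$$

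Call a generator *conditionally independent* if it first computes a probability measure $\hat P$ from the data and auxiliary randomness, and then draws $\hat Y_1,\dots,\hat Y_N$ independently from $\hat P$. Examples are the method of Kohler and Krzyżak (2017), the smoothed bootstrap, and independent sampling from a fitted generative model.

**Theorem 2.** *Let the assumptions of Theorem 1 hold with $r>1$. Every conditionally independent generator which is valid for $\mathcal P(\sigma)$ satisfies*

$$N\le C\Big(\sigma^{-2}\,n^{\frac{4r-4}{4r+k}}+n^{\frac{\max\{4r,k\}}{4r+k}}\Big).$$

*In particular, $N\le Cn^{-\kappa}N^*(n,\sigma)$ for all $n$ and $\sigma$, where $\kappa>0$ depends only on $r$ and $k$.*

We do not claim that the bound in Theorem 2 is attained.

**Remark 1.** In every dimension, $N^*/n\to\infty$ if and only if $n\sigma^{2r}\to0$. For $r>1$, the model without experiments yields order $\sigma^{-2}$ valid outcomes. If $n\to\infty$ and $n\sigma^{2r}\to0$, then $N^*$ is of larger order than both $n$ and $\sigma^{-2}$. The input dimension $d$ does not enter.

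**Remark 2.** Kohler and Krzyżak (2017) impose smoothness in $x$ instead of $z=\bar m(x)$. The distributions in our impossibility proofs depend on $x$ only through $\bar m(x)$. They are therefore $r$-smooth in $x$ whenever the derivatives of $\bar m$ of orders $1,\dots,\lceil r\rceil$ are bounded. Their residuals also have infinitely differentiable Lebesgue densities.

Conversely, let $X$ be nondegenerate normal and $\bar m$ affine of rank $k$. Then $X=AZ+V$ for a matrix $A$ and a vector $V$ independent of $Z$. Averaging over $V$ shows that smoothness in $x$ implies (A2) with a different $B$. In this case both theorems hold for either form of the assumption.

**Remark 3.** For $n\ge2$ and $\sigma\le1/2$, an additional unknown constant model error of any size does not change the order of $N^*$. Subtract $Y_1-Z_1$ from the other outcomes, apply the generator for $\mathcal P(2\sigma)$, and add $Y_1-Z_1$ back.

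**Remark 4.** Our generator uses $f$, so we treat runs of the simulation model as free. The impossibility statements remain true if their number is limited.

## 4 Application to quantile estimation

Let $k=1$ and let $q_{Y,\alpha}$ be the $\alpha$-quantile of $Y$. Let $\hat q_\alpha$ be the empirical $\alpha$-quantile of a valid artificial sample of size $N=N^*(n,\sigma)$.

**Corollary 1.** *Assume (A1) and (A2), and let $t>0$. With probability at least $1-\eta-2e^{-2t^2}$,*

$$q_{Y,\alpha-t/\sqrt N}\le\hat q_\alpha\le q_{Y,\alpha+t/\sqrt N}\qquad\text{for all }\alpha\in\big(t/\sqrt N,\,1-t/\sqrt N\big).$$

*Moreover, $\mathbf P\{\max_i\hat Y_i\ge q_{Y,\alpha}\}\ge1-\eta-\alpha^N$ for every $\alpha\in(0,1)$.*

**Proof.** For a real sample these statements hold with $\eta=0$. The first follows from the Dvoretzky–Kiefer–Wolfowitz inequality (Massart (1990)), and the second is the tolerance limit of Wilks (1941). Now use (1). □

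Suppose that $r>1$ and that the density of $Y$ is bounded away from zero near $q_{Y,\alpha}$. At the above confidence level, the error of $\hat q_\alpha$ is then of order at most

$$\min\big\{n^{-1/2},\ \sigma\,n^{-(r-1)/(2r)}\big\}.$$

If $n\to\infty$ and $n\sigma^{2r}\to0$, this beats both the rate $n^{-1/2}$ of the experiments and the error $\sigma$ of the model. We do not claim optimality for a single quantile, since the same sample must also serve all other purposes.

**Remark 5.** Theorem 1 of Kohler and Krzyżak (2017) does not give such a gain when the density of $Y$ stays bounded, as it does here. In their notation, put $A=\int_{[-\gamma_n,\gamma_n]^d}|b_n-a_n|\,d\mathbf P_X$. An $(s,C_2)$-smooth density is bounded by a constant times $C_2^{1/(1+s)}$, so $\delta_n<1$ forces $C_2A^{1+s}\ge c$. With constants depending on $d$ and $s$, it follows that

$$\delta_n\ge c\big(\sqrt{A/(nh_n)}+(h_n/A)^s\big)\ge c\,n^{-s/(2s+1)}\geq c\,n^{-1/3}.$$

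By their condition (10), their error bound is at least of this order.

## 5 Proofs

### 5.1 From random signs to a Poisson count

**Lemma 1.** *For every $J\in\mathbb N$ there is $c_J>0$ with the following property. Let $\lambda,\Lambda>0$ and $0<a\le1$ satisfy*

$$a\,b(\Lambda)\le c_J\,b(\lambda). \tag{5}$$

*Suppose we observe $T\sim\mathrm{Poi}(\lambda)$ and, given $T$, independent signs $\xi_1,\dots,\xi_T$ with mean $\mu\in[-1,1]$. There is a Markov kernel, not depending on $\mu$, whose output has a law within total variation distance $C(1+\lambda)|\mu|^J$ of $\mathrm{Poi}(\Lambda(1+a\mu))$. Here $C$ is an absolute constant.*

**Proof.** *In the first step we reduce to $\lambda\le1<\Lambda$.* Distribute the signs at random over $M=\lceil\lambda\rceil$ groups. The groups are independent. We treat each with parameters $\lambda/M$ and $\Lambda/M$, and add the outputs. We have $b(\Lambda/M)\le b(\Lambda)/\sqrt M$, and $\lambda/M\ge1/2$ if $M>1$. So it suffices to achieve error $C|\mu|^J$ when $\lambda\le1$ and $a\,b(\Lambda)\le2c_J\lambda$.

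If $\Lambda\le1$, then $a\Lambda\le\lambda/2$ for small $c_J$. The number of positive signs is $\mathrm{Poi}(\lambda(1+\mu)/2)$. Keep each positive sign with probability $2a\Lambda/\lambda$, count them, and add an independent $\mathrm{Poi}(\Lambda(1-a))$ variable. This gives the target law exactly.

From now on let $\Lambda>1$. Then $s:=a\sqrt\Lambda\le3c_J\lambda$. We choose $c_J$ so small that $s\le1/(32eJ)$.

*In the second step we expand a root of the likelihood ratio.* Let $p_\mu$ be the probability function of the target law. For $x\in\mathbb N_0$ put

$$t(x)=1+|x-\Lambda|/\sqrt\Lambda,\qquad j(x)=\lceil16\,s\,t(x)\rceil\le t(x).$$

Let $x$ have law $p_0$. Since $\Lambda\ge1$, we have $\mathbf E\,e^{\pm u(x-\Lambda)/\sqrt\Lambda}\le\exp(e^u-1-u)$ for $u\ge0$. Consequently

$$\mathbf E\,e^{ut(x)}\le\exp(e^u),\qquad \mathbf P\{t(x)>y\}\le(e/y)^y\quad(y\ge1). \tag{6}$$

The logarithm of $p_\mu(x)/p_0(x)$ is $F_x(\mu)=x\log(1+a\mu)-\Lambda a\mu$. For complex $\mu$ with $s|\mu|\le1/2$ we have $a|\mu|\le 1/2$. Using $x/\Lambda\le t(x)$ we get

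$$|F_x(\mu)|\le|x-\Lambda|\,a|\mu|+xa^2|\mu|^2\le2s\,t(x)|\mu|.$$

Write $\exp(F_x(\mu)/j(x))=\sum_{l\ge0}e_l(x)\mu^l$, where $e_0=1$. On the disc of radius $j(x)/(2st(x))\le 1/(2s)$ this function differs from 1 by at most $e-1$. Cauchy's estimate gives

$$|e_l(x)|\le2\Big(\frac{2s\,t(x)}{j(x)}\Big)^l\le2\cdot8^{-l}\qquad(l\ge1). \tag{7}$$

In particular, $\sum_{l\ge1}|e_l(x)|\le1/2$. Define

$$\tilde p_\mu(x)=p_0(x)\Big(\sum_{l=0}^Je_l(x)\mu^l\Big)^{j(x)}.$$

For $\mu\in[-1,1]$, (6) and (7) imply

$$\sum_x|\tilde p_\mu(x)-p_\mu(x)|\le|\mu|^J\sum_xp_0(x)\,j(x)\,2^{j(x)}\le C|\mu|^J. \tag{8}$$

*In the third step we represent $\tilde p_\mu$ by nonnegative weights.* We define $W_l(x,\xi)$ for $\xi\in\{-1,1\}^l$. If $j(x)=1$, set

$$W_0(x)=p_0(x)\Big(1-\sum_{l=1}^J|e_l(x)|\Big),\qquad W_l(x,\xi)=p_0(x)\big(|e_l(x)|+e_l(x)\,\xi_1\cdots\xi_l\big)\quad(1\le l\le J).$$

If $j(x)=j\ge2$, set

$$W_{jJ}(x,\xi)=p_0(x)\prod_{i=0}^{j-1}\Big(\sum_{l=0}^Je_l(x)\,\xi_{iJ+1}\cdots\xi_{iJ+l}\Big).$$

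All other weights are zero. The weights are nonnegative by (7). For independent signs with mean $\mu$ we have $\sum_{l\ge0}\mathbf E\,W_l(x,\xi)=\tilde p_\mu(x)$.

We claim that, for small $c_J$,

$$\sum_xW_l(x,\xi)\le\mathbf P\{T=l\}\qquad\text{for all }l\ge1\text{ and all }\xi. \tag{9}$$

The right-hand side is at least $(\lambda/(el))^l$. For $l\le J$, (6) and (7) bound the left-hand side by $s^l$ times a constant depending only on $J$. For $l=jJ$ with $j\ge2$, the equality $j(x)=j$ implies $t(x)>j/(32s)$. By (6), the left-hand side is then at most

$$2^j(32es/j)^{j/(32s)}\le(64eJs/l)^l.$$

In both cases (9) follows from $s\le3c_J\lambda$.

*In the fourth step we define the kernel.* We have $W_0(\lfloor\Lambda\rfloor)>0$, so $W_0$ can be normalized to a probability function $\pi$. Given $T=l\ge1$ and the signs, output $x$ with probability $W_l(x,\xi)/\mathbf P\{T=l\}$. This is possible by (9). With the remaining probability, and also if $T=0$, draw from $\pi$.

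The output has probability function $\tilde p_\mu+(1-\sum_x\tilde p_\mu(x))\,\pi$. The assertion follows from (8). □

### 5.2 Local approximation of the density of $Y$

Put $f_u(z)=f(z)g(u,z)$. Then $Y$ has the density $g_Y(y)=\int f_u(y-u)\,\nu(du)$, and

$$D(y):=g_Y(y)-f(y)=\int\big(f_u(y-u)-f_u(y)\big)\,\nu(du). \tag{10}$$

**Lemma 2.** *Assume (A1) and (A2).*

*(a) If $y\in\Omega$ and $|z-y|\le\omega(y)/2$, then $\omega(z)\asymp\omega(y)$ and $f(z)\asymp f(y)$.*

*(b) If $\omega(y)\ge4\sigma$, then $|D(y)|\le C(\sigma/\omega(y))^{\min\{r,1\}}f(y)$.*

*(c) If $\omega(y)\ge4\sigma$ and $r>1$, there is a polynomial $P$ of degree less than $r$ with*

$$|D(z)-P(z)|\le C\sigma\,\omega(y)^{-r}f(y)\,|z-y|^{r-1}\qquad\text{for }|z-y|\le\omega(y)/4.$$

*(d) $\int_{\{\omega<4\sigma\}}(g_Y+f)\le C\sigma^{2r}$.*

**Proof.** Let $V=\{z:|z-y|\le\omega(y)/2\}$. On $V$ we have $1/2\le\omega/\omega(y)\le3/2$, and hence $|\nabla\log f|\le C/\omega(y)$. This proves (a).

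By the Leibniz rule and the mean value theorem, $f_u$ is $(r,Cf(y)\omega(y)^{-r})$-smooth on $V$. If $r>1$, its gradient is also bounded by $Cf(y)/\omega(y)$ there. So (b) follows from (10).

For (c), write

$$f_u(z-u)-f_u(z)=-\int_0^1\langle u,\nabla f_u(z-tu)\rangle\,dt.$$

The components of $\nabla f_u$ are $(r-1,Cf(y)\omega(y)^{-r})$-smooth on $V$. Expand the integrand in $z$ around $y$ by Taylor's theorem, and integrate over $t$ and $u$.

Finally, $\omega(Y)<4\sigma$ implies $\omega(Z)<5\sigma$. So (d) follows from Markov's inequality and $\mathbf E\,\omega(Z)^{-2r}<\infty$. □

**Lemma 3.** *Assume (A1), let $r>1$, and let $h$ be sufficiently small. For $Q\in\mathcal Q$ and $z\in3Q$,*

$$h\le s_Q\asymp\ell(z)\le Ch^\beta\omega(z),\qquad p_Q\asymp f(z)s_Q^k,\qquad p_Q\ge c\,h^{1/\gamma}.$$

*Every point lies in at most $C$ of the cubes $3Q$, and $\mathcal Q$ has at most $Ch^{-1/\gamma}$ elements.*

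**Proof.** Let $Q=Q(y)$ with $y\in G$. Then $s_Q\le\ell(y)\le h^\beta\omega(y)$. So $3Q$ and the parent of $Q$ in the grid lie within distance $\omega(y)/2$ of $y$. By Lemma 2(a), the functions $f$, $\omega$ and $\ell$ vary there by bounded factors. Maximality of $Q$ gives $2s_Q\ge c\,\ell(y)$. This proves the first two claims.

Since $\ell(y)\le1$ and $k\le1/\gamma$, we get $p_Q\ge cf(y)\ell(y)^{1/\gamma}\ge c\,h^{1/\gamma}$.

The cubes $Q$ with $z\in3Q$ are disjoint, have sides of order $\ell(z)$, and lie within distance $C\ell(z)$ of $z$. Their number is therefore bounded. Hence $\sum_Qp_Q\le C$, which gives the last claim. □

### 5.3 Proof of the lower bound on $N^*$ in Theorem 1

By Lemma 2(b) and (d), $H^2(g_Y,f)\le C\sigma^{2\min\{r,1\}}$. The trivial generators therefore give

$$N^*\ge c\,\big(n+\sigma^{-2\min\{r,1\}}\big). \tag{11}$$

This settles the case $r\le1$. Let $r>1$. The order claimed in Theorem 1 is that of

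$$n+\sigma^{-2}h_*^{2-2r}. \tag{12}$$

For $k>2r$ this is immediate from (2). For $k\le2r$, put $x=1/(n\sigma^{2r})$. Then (12) equals $n+n\max\{x^{1/r},x^{1/(2r-1)}\}$, which is of order $n+nx^{1/r}$.

Define

$$\Phi(h)=\frac{nh}{\sigma}+\frac{nh^2}{\sigma^2}\min\{1,nh^k\}.$$

Each of the two candidates in (2) is the value of $h$ at which one summand of $\Phi(h)$ equals $\sigma^{-2}h^{2-2r}$. By monotonicity,

$$\sigma^{-2}h_*^{2-2r}\le\Phi(h_*)\le2\sigma^{-2}h_*^{2-2r}. \tag{13}$$

Let $h=h_*$ and $N=\lfloor c_1\sigma^{-2}h^{2-2r}\rfloor$, where $c_1$ is a small constant. If $h$ exceeds a given small constant, (11) suffices. If $\sigma/h$ does, or if $N\le n$, then (12) is of order $n$, where in the former case we use (13).

So we may assume that $h$ and $\sigma/h$ are small and that $N>n$. In particular $a_Q\le1$, $\sigma\le s_Q$, and $\omega\ge4\sigma$ on all cubes. By (2),

$$h^{-1}\le n\le h^{-\max\{k,2r\}}. \tag{14}$$

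We show that the generator of Section 2 is valid.

*In the first step we bound the distance between $\tilde f$ and $g_Y$.* On each $Q$, the map $D\mapsto\sum_l(\int w_{Q,l}D)\,\varphi_{Q,l}$ reproduces polynomials of degree less than $r$. Its operator norm with respect to the supremum norm is bounded by a constant. Since $\theta_{Q,l}=\int w_{Q,l}D$, Lemmas 2 and 3 give on $Q$

$$|\theta_{Q,l}|\le C\frac{\sigma}{\omega}\,p_Q,\qquad |\tilde f-f|\le C\frac\sigma\omega f\le\frac f4,\qquad |\tilde f-g_Y|\le C\sigma\,\omega^{-r}\ell^{\,r-1}f. \tag{15}$$

The cubes therefore contribute at most $C\sigma^2h^{2r-2}\int_\Omega f^{1-\gamma(2r-2)}\omega^{-2r}$ to $H^2(\tilde f,g_Y)$.

Outside the cubes we have $\tilde f=f$. By Lemma 2(b) and (d), this region contributes at most $C\sigma^{2r}+C\sigma^2\int_{\Omega\setminus G}f\omega^{-2}$. On $\Omega\setminus G$ we have $1\le Ch^{1-\beta}f^{-\gamma}/\omega$. Raise this inequality to the power $p=2r-3/2$, for which $(1-\beta)p=2r-2$. This yields

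$$\int_{\Omega\setminus G}f\omega^{-2}\le Ch^{2r-2}\int_\Omega f^{1-\gamma p}\omega^{-2-p}.$$

All these integrals are finite by (A1), because $\gamma(2r-2)<\gamma p<1$. As $\sigma\le h$, we obtain $H^2(\tilde f,g_Y)\le C\sigma^2h^{2r-2}$.

Normalizing $\tilde f$ at most doubles this Hellinger distance. So a sample of size $N$ from $\tilde f/\int\tilde f$ is within total variation distance $C\sqrt{c_1}$ of $\mathbf P_Y^{\otimes N}$.

*In the second step we verify (5) for the parameters (4).* It suffices to show that $(\sigma/h)\,b(Np_Q)/b(np_Q)$ is uniformly small when $c_1$ is small.

If $h=(n\sigma)^{-1/(2r-1)}$, then $N\le c_1nh/\sigma$. Since $b(Np_Q)\le(N/n)\,b(np_Q)$, the ratio is at most $c_1$.

Otherwise $N\le c_1nh^2\sigma^{-2}\min\{1,nh^k\}$. In this case Lemma 3 gives

$$\min\{1,nh^k\}\le C\min\{1,np_Q\}.$$

This is clear if $1/\gamma=k$. If $1/\gamma=2r-1>k$, then $h=n^{-1/(2r)}$ and $np_Q\ge c\,nh^{2r-1}\ge c$. It follows that

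$$\frac{\sigma^2}{h^2}\,b(Np_Q)^2\le\frac{\sigma^2}{h^2}Np_Q\le Cc_1\,np_Q\min\{1,np_Q\}\le Cc_1\,b(np_Q)^2.$$

*In the third step we identify the law of the output.* We have $\mathbf P\{T>n\}\le2/n\le2h$. At this cost we may assume that infinitely many experiments are available.

By Poisson marking, the collections of signs belonging to different pairs $(Q,l)$ are then independent, and their sizes are $\mathrm{Poi}(\lambda_Q)$. The difference $w_{Q,l}(Y)-w_{Q,l}(Z)$ vanishes unless $Z\in3Q$. Hence the signs of the pair $(Q,l)$ are independent with mean

$$\mu_{Q,l}=\frac{\theta_{Q,l}}{p_Q\rho_Q}.$$

By (15) and Lemma 3, $|\mu_{Q,l}|\le Ch^\beta$. By Lemma 1 and (14), the counts $M_{Q,l}$ are jointly within total variation distance

$$C\,(h^{-1/\gamma}+n)\,h^{\beta J}\le Ch$$

of independent Poisson variables with means $\Lambda_Q(1+a_Q\mu_{Q,l})=2N(c_0p_Q+\theta_{Q,l})$.

With such counts, step 3 of the generator produces a Poisson process of intensity $2N\tilde f$. Since $\int\tilde f\ge3/4$, it has fewer than $N$ points with probability at most $C/N\le Ch$. Otherwise the output is an independent sample from $\tilde f/\int\tilde f$.

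The total error is at most $C(h+\sqrt{c_1})$. This is at most $\eta$ for suitable constants. □

### 5.4 A family of distributions with hidden signs

In this and the next two subsections $h$ is a free parameter. We require $h\le h_0$ and $\rho:=\sigma/h\le\rho_0$ for small constants $h_0$ and $\rho_0$. Put $\delta=(1-\eta)/11$.

Inside a fixed closed cube in $\Omega$ choose $K\asymp h^{-k}$ disjoint cubes $Q_j=z_j+h[0,1)^k$. Fix a nonzero function $\phi\in C_c^\infty((1/4,3/4)^k)$. Let $U$ have independent coordinates with a fixed symmetric $C^\infty$ density supported in $[-1,1]$, and let $\nu$ be the law of $\sigma U$.

For $v\in\{-1,1\}^K$, let $\epsilon$ have the conditional law $g_v(u,\bar m(X))\,\nu(du)$ given $X$, where

$$g_v(u,z)=1+a\,\frac{u_1}{\sigma}\sum_{j=1}^Kv_j\,\frac{\phi((z-z_j)/h)}{f(z)}.$$

The summands are taken to be zero outside their cubes. On the fixed cube, $1/f$ has bounded derivatives up to order $\lceil r\rceil$. So there is a constant $c_2\in(0,1]$ such that, for $0<a\le c_2h^r$, these distributions belong to $\mathcal P(\sigma)$ and $1/2\le g_v\le3/2$. Constants below do not depend on $a$ or $h$.

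The density of $Y$ is $f_0+a\sum_jv_j\chi_j$, where

$$f_0=f*\nu,\qquad \chi_j(y)=\chi\big((y-z_j)/h\big),\qquad \chi(t)=\mathbf E\{U_1\,\phi(t-\rho U)\}.$$

The function $\chi$ is supported in the unit cube and has integral zero. By Taylor's theorem, $\chi=-\rho\,\mathbf E\{U_1^2\}\,\partial_1\phi+O(\rho^2)$ uniformly. With $E_j=\{\chi_j>0\}\subseteq Q_j$, we thus have

$$\bar\chi:=\int_{E_j}\chi_j\asymp\rho h^k. \tag{16}$$

Now let $v$ be uniformly distributed, and consider any valid generator. Give it a $\mathrm{Poi}(C_1n)$ number of experiments, where the constant $C_1$ is so large that this number is below $n$ with probability at most $\delta$. The generator uses the first $n$ experiments, and returns zeros if there are fewer. For every $v$, its output is within $\eta+\delta$ of a real sample. Let $\mathcal D$ be the $\sigma$-field generated by this Poisson sample and by any auxiliary randomness.

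**Lemma 4.** *For every $\mathcal D$-measurable vector $x\in\mathbb R^K$, with probability at least $1-3\delta$,*

$$\langle v,x\rangle\le C\min\big\{Ka\,b(nh^k)\,|x|,\ a\sqrt n\,\|x\|\big\}+C\|x\|.$$

**Proof.** The likelihood factorizes over $j$. Hence, given $\mathcal D$, the $v_j$ are independent. Denote their conditional means by $\tau_j$.

Let $P_j^\pm$ be the law of the Poisson process of experiments with $Z\in Q_j$, given $v_j=\pm1$. Bayes' formula gives

$$\mathbf E|\tau_j|=\mathrm{TV}(P_j^+,P_j^-),\qquad \mathbf E\tau_j^2\le H^2(P_j^+,P_j^-).$$

For Poisson processes, these quantities are bounded by the $L_1$ distance and the squared Hellinger distance of the intensities, respectively. So $\mathbf E|\tau_j|\le Canh^k$ and $\mathbf E\tau_j^2\le Ca^2nh^k$. Together with the Cauchy–Schwarz inequality this gives

$$\mathbf E\sum_j|\tau_j|\le CKa\,b(nh^k),\qquad \mathbf E\|\tau\|^2\le Ca^2n.$$

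Apply Markov's inequality to both quantities. Given $\mathcal D$, the variable $\langle v,x\rangle$ has mean $\langle\tau,x\rangle$ and variance at most $\|x\|^2$. Chebyshev's inequality completes the proof. □

### 5.5 Proof of the upper bound on $N^*$ in Theorem 1

Let a valid generator of size $N$ be given. Set $\lambda=nh^k$, $\Lambda=Nh^k$ and $w=\min\{1,\Lambda\}$.

*In the first step we guess the signs from a real sample.* Take $T'\sim\mathrm{Poi}(\delta N)$ real outcomes. Given $v$, their counts in the sets $E_j$ are independent with laws $\mathrm{Poi}(M_j+v_j\Delta)$, where

$$M_j=\delta N\int_{E_j}f_0\le C\Lambda,\qquad \Delta=\delta Na\bar\chi\asymp a\rho\Lambda,\qquad\Delta\le M_j.$$

Let $x_j=1$ if the count in $E_j$ exceeds $M_j$, and $x_j=0$ otherwise. The pairs $(v_j,x_j)$ are independent, and $\mathbf Ex_j\le Cw$.

The derivative of $\mathbf P\{\mathrm{Poi}(t)>M_j\}$ with respect to $t$ is $\mathbf P\{\mathrm{Poi}(t)=\lfloor M_j\rfloor\}$. By Stirling's formula, it is at least $c/\sqrt{1+M_j}$ for $M_j\le t\le M_j+\sqrt{1+M_j}$. Therefore

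$$\mathbf E\{v_jx_j\}=\frac12\int_{M_j-\Delta}^{M_j+\Delta}\mathbf P\{\mathrm{Poi}(t)=\lfloor M_j\rfloor\}\,dt\ \ge\ c\min\{1,a\rho\,b(\Lambda)\}.$$

By the inequalities of Markov and Chebyshev, with probability at least $1-2\delta$,

$$\|x\|^2\le CKw\qquad\text{and}\qquad\langle v,x\rangle\ge cK\min\{1,a\rho\,b(\Lambda)\}-C\sqrt{Kw}. \tag{17}$$

*In the second step we apply the same rule to the artificial sample.* We use its first $\min\{T',N\}$ elements. Since $\mathbf P\{T'>N\}\le\delta$, (17) still holds with probability at least $1-\eta-4\delta>3\delta$. Now $x$ is $\mathcal D$-measurable and $|x|\le1$. So (17) and the conclusion of Lemma 4 hold simultaneously with positive probability. This implies

$$\min\{1,a\rho\,b(\Lambda)\}\le C\big(a\,b(\lambda)+\sqrt{wh^k}\big). \tag{18}$$

Choose $a=c_3\min\{h^r,\lambda^{-1/2}\}$. If $c_3\le c_2$ and $h_0$ are small, the right-hand side of (18) is less than 1. One of the following two cases must then occur.

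- We have $\rho\,b(\Lambda)\le C\,b(\lambda)$. Since $\Lambda\le2(b(\Lambda)+b(\Lambda)^2)$, this gives $N\le C\Phi(h)$.
- We have $a\rho\,b(\Lambda)\le C\sqrt{wh^k}$. Since $b(\Lambda)^2\ge\Lambda w/2$, this gives
$$N\le C(a\rho)^{-2}\le C\big(\sigma^{-2}h^{2-2r}+I_{\{\lambda\ge1\}}\,nh^2/\sigma^2\big).$$

We have proved that

$$N^*(n,\sigma)\le C\big(\sigma^{-2}h^{2-2r}+\Phi(h)\big)\qquad\text{whenever }\sigma/\rho_0\le h\le h_0. \tag{19}$$

*In the third step we choose $h$.* Let $\sigma\le\sigma_0:=\rho_0h_0$, and note that $\Phi(\sigma/\rho_0)\le Cn$. For $r\le1$, the choice $h=\sigma/\rho_0$ gives $N^*\le C(n+\sigma^{-2r})$. For $r>1$, take $h=\max\{\sigma/\rho_0,\,h_0h_*\}$. Then (13) and (19) bound $N^*$ by a constant times (12).

For $\sigma>\sigma_0$ we use $N^*(n,\sigma)\le N^*(n,\sigma_0)\le Cn$. This completes the proof of Theorem 1. □

### 5.6 Proof of Theorem 2

We use the family of Section 5.4 with

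$$h=h_0\,n^{-2/(4r+k)},\qquad a=c_2h^r,$$

and with $\sigma'=\min\{\sigma,\rho_0h\}$ in place of $\sigma$, so that $\rho=\sigma'/h$. This is permitted because $\mathcal P(\sigma')\subseteq\mathcal P(\sigma)$. Note that $a\sqrt n\le h^{-k/4}$. We may assume that $N\ge\max\{2,h^{-k/2}\}$, since otherwise the claimed bound holds.

*In the first step we record properties shared by all independent samples.* Let $\psi=(\psi_1,\dots,\psi_K)$ satisfy $|\psi_j|\le I_{Q_j}$. Consider $N$ independent draws from an arbitrary law $P$. Let $\bar\psi_1$ and $\bar\psi_2$ be the averages of $\psi$ over two disjoint blocks of size $N'=\lfloor N/2\rfloor$. Put

$$x=\int\psi\,dP,\qquad q=(P(Q_j))_j,\qquad e=\|q\|/N'.$$

The covariance matrix $\Sigma$ of each average satisfies $0\preceq\Sigma\preceq\mathrm{diag}(q)/N'$. Hence

$$\mathrm{Var}\langle\bar\psi_1,\bar\psi_2\rangle=\mathrm{tr}\,\Sigma^2+2x^\top\Sigma x\le e^2+2e\|x\|^2.$$

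Also $\mathrm{Var}\langle v,\bar\psi_1\rangle\le1/N'$ for fixed $v$. By Chebyshev's inequality, each of the following holds with probability at least $1-\delta$:

$$\big|\langle\bar\psi_1,\bar\psi_2\rangle-\|x\|^2\big|\le\tfrac12\|x\|^2+Ce, \tag{20}$$

$$|\langle v,\bar\psi_1-x\rangle|\le C/\sqrt N. \tag{21}$$

Let $\zeta_j=I_{E_j}-\kappa_jI_{Q_j}$, where $\kappa_j\in[0,1]$ is chosen so that $\int\zeta_jf_0=0$. Let $A(P,v)$ be the set of samples satisfying (20) for $\psi=(I_{Q_j})_j$, and both (20) and (21) for $\psi=\zeta$. Then $P^{\otimes N}(A(P,v))\ge1-3\delta$.

*In the second step we compare $\hat P$ with the true law $P_v$ of $Y$.* From now on $q$, $e$ and $x=\int\zeta\,dP_v$ refer to $P_v$, while $\hat q$, $\hat e$ and $\hat x=\int\zeta\,d\hat P$ refer to $\hat P$. We have $x=a\bar\chi v$. By (16),

$$\|q\|\le Ch^{k/2},\qquad\|x\|\le Ca\rho\,h^{k/2},\qquad\langle v,x\rangle\ge c\,a\rho.$$

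Consider three events.

- By conditional independence, the artificial sample lies in $A(\hat P,v)$ with probability at least $1-3\delta$.
- By validity, it lies in $A(P_v,v)$ with probability at least $1-\eta-4\delta$.
- By Lemma 4, $\langle v,\hat x\rangle\le Ch^{-k/4}\|\hat x\|$ with probability at least $1-3\delta$.

Since $\eta+10\delta<1$, all three occur together for some realization, which we now fix.

The two versions of (20) for the indicators give $\|\hat q\|^2\le C(\|q\|^2+\|q\|/N+\|\hat q\|/N)$. As $1/N\le h^{k/2}$, it follows that $\|\hat q\|\le Ch^{k/2}$, and so $e+\hat e\le Ch^{k/2}/N$. The two versions of (20) for $\zeta$ now give

$$\|\hat x\|\le C\big(a\rho\,h^{k/2}+h^{k/4}/\sqrt N\big).$$

Finally, the two versions of (21) yield

$$c\,a\rho\le\langle v,\hat x\rangle+C/\sqrt N\le C\big(a\rho\,h^{k/4}+1/\sqrt N\big).$$

The constants here do not depend on $h$. For small $h_0$ the first term on the right can be absorbed, and we obtain

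$$N\le C(a\rho)^{-2}\le C\big(\sigma^{-2}h^{2-2r}+h^{-2r}\big).$$

Inserting the value of $h$ proves the first assertion. The second follows from Theorem 1, because $2r+\max\{k,2r\}<4r+k$ and $\max\{4r,k\}<4r+k$. □
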